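# A short proof of the bias and variance expansions for a kernel copula estimator

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* boundary bias; copula; kernel estimator; leave-one-out; variance reduction.

*MSC 2000:* Primary 62G05; secondary 62E20.

*Abstract:* Chen & Huang (2007) gave second-order expansions for the bias and variance of a two-stage kernel estimator of a bivariate copula. We prove these expansions by a short, self-contained argument that never differentiates the kernel. The estimator is written exactly as an average whose mean is insensitive to errors in the marginals, and a leave-one-out step reduces it to an average of independent terms. The expansions hold uniformly on the closed unit square for a bounded, symmetric, compactly supported kernel, a copula that is twice continuously differentiable on that square, and marginal densities whose first two derivatives are bounded and vanish at infinity. The second-stage bandwidth must satisfy $h=O(n^{-1/3})$ and $nh^2\to\infty$, and the first-stage bandwidths must be $O(h)$. The condition $nh^2\to\infty$ is absent from the original statement. We show that the bias expansion is false in general without it.

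## 1. INTRODUCTION

Smoothing the empirical copula of Deheuvels (1979) with a bandwidth $h=O(n^{-1/3})$ changes its variance only at second order. To judge the benefit of smoothing, or to choose $h$, one therefore needs the variance with error $o(h/n)$, where $n$ is the sample size. Proposition 1 of Chen & Huang (2007) supplies such an expansion, together with one for the bias, for an estimator built from local linear kernels.

Their proof expands the estimator in the errors of the estimated marginals. This gives 21 terms and a sixth-order remainder, whose moments and covariances are then evaluated or bounded. The kernel is first taken to have six bounded derivatives, and a separate approximation argument addresses continuous kernels. The remainder bound and the covariance calculations are deferred to a technical report (Chen & Huang 2005), which we have not seen and do not use.

We know of no other proof. Omelka, Gijbels & Veraverbeke (2009) established weak convergence of the estimator, and obtained moment expansions for a variant by adapting the result of Chen and Huang. Janssen, Swanepoel & Veraverbeke (2012) studied the corresponding questions for the Bernstein estimator. Linear representations of the type due to Stute (1984), extended to a class of smooth estimators by Kojadinovic (2022), do not directly give the required accuracy. Even a remainder of size $n^{-3/4}$ in $L^2$ leaves, through the Cauchy–Schwarz inequality, an uncertainty of $n^{-5/4}$ in the variance, which exceeds $h/n$.

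In this paper we subtract from each summand of the estimator two corrections whose sample averages are exactly zero. The corrected summand is Lipschitz in the marginals, and its mean is nearly unaffected by them. A leave-one-out argument then replaces the estimated marginals by the true ones. What remains is to find the mean and variance of one bounded random variable. The only nonelementary result used is the Dvoretzky–Kiefer–Wolfowitz inequality.

Two ingredients come from earlier work. The corrections are versions of the classical projection terms for rank statistics (Chernoff & Savage 1958; Ruymgaart, Shorack & van Zwet 1972). The combination of an insensitive, or Neyman orthogonal, score with a leave-one-out decomposition and double centring is used by Chen, Syrgkanis & Austern (2022, Theorem 1 and Lemma 2) to prove asymptotic normality. Related stability arguments appear in Bousquet & Elisseeff (2002), Feldman & Vondrák (2018) and Bayle, Bayle, Janson & Mackey (2020). Our contribution is the exact identity (7) for kernel-smoothed marginals, and the estimates that carry this method to second-order moments.

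Section 2 recalls the estimator and Section 3 states the expansions. Section 4 shows that our lower bound on $h$ is necessary. The proofs are in the appendix.

## 2. THE KERNEL ESTIMATOR

Let $X_i=(X_{i1},X_{i2})$, $i=0,\dots,n$, be independent and identically distributed, with continuous marginals $F_1,F_2$ and copula $C$. The sample is $X_1,\dots,X_n$, and $X_0$ serves as a generic observation. Put $U=F_1(X_{01})$ and $V=F_2(X_{02})$.

Let $K$ be a symmetric density on $[-1,1]$ with distribution function $G$ and variance $\sigma_K^2$. The first-stage estimators are
$$\hat F_l(x)=n^{-1}\sum_{i=1}^n G\{(x-X_{il})/b_l\},\qquad l=1,2.$$
The second stage uses the local linear kernel (Lejeune & Sarda 1992; Jones 1993)
$$K_{u,h}(r)=\frac{K(r)(a_2-a_1r)}{a_0a_2-a_1^2},\qquad a_j=\int_{(u-1)/h}^{u/h}t^jK(t)\,dt .$$
With $G_{u,h}(t)=\int_{-\infty}^tK_{u,h}(r)\,dr$ and $T_{u,h}=G_{u,h}\{(u-1)/h\}$, the estimator is
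$$\hat C(u,v)=n^{-1}\sum_{i=1}^nG_{u,h}\Big(\frac{u-\hat F_1(X_{i1})}h\Big)G_{v,h}\Big(\frac{v-\hat F_2(X_{i2})}h\Big)-B,\tag{1}$$
where $B=uT_{v,h}+vT_{u,h}+T_{u,h}T_{v,h}$.

## 3. MAIN RESULTS

We work under three conditions.

**A1:** $K$ is a bounded symmetric density supported on $[-1,1]$. The bandwidths are positive, with $h=O(n^{-1/3})$, $nh^2\to\infty$ and $b_l=O(h)$.

**A2:** Each $F_l$ has a twice differentiable density $f_l$ on the real line, and $f_l'$ and $f_l''$ are bounded and vanish at $\pm\infty$.

**A3:** $C$ is twice continuously differentiable on $[0,1]^2$.

Apart from $nh^2\to\infty$, which is discussed in Section 4, these conditions are weaker than those of Chen & Huang (2007). They also require a continuous kernel, limits for $f_l''/f_l'$ at $\pm\infty$, and a copula density that agrees on the square with a $C^\infty$ function.

Write $(u_1,u_2)=(u,v)$, $G_l=G_{u_l,h}$, $T_l=T_{u_l,h}$, $C_1=C_u(u,v)$ and $C_2=C_v(u,v)$. Integrals against $G_l$ or $G_l^2$ are taken over $[(u_l-1)/h,u_l/h]$. The functions $f_l\circ F_l^{-1}$ and $f_l'\circ F_l^{-1}$ are given their limiting value zero at $0$ and $1$. Define
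$$q_l=C_l+T_{3-l},\qquad m_l=C_l(1+2T_{3-l})+T_{3-l}^2,$$
$$\nu_l=\int r^2dG_l(r),\qquad \lambda_l=f_l\{F_l^{-1}(u_l)\}\,b_l/h,$$
$$\mu_l=\iiiint\max(r+\lambda_lw,\ r'+\lambda_lw')\,dG_l(r)\,dG_l(r')\,dG(w)\,dG(w'),$$
$$\mu_l^*=\iiint\max(r+\lambda_lw,\ r')\,dG_l(r)\,dG_l(r')\,dG(w).$$

**PROPOSITION 1.** *Under A1–A3, uniformly in $(u,v)\in[0,1]^2$,*
$$\begin{aligned}E\{\hat C(u,v)\}={}&C(u,v)+\tfrac12h^2\{C_{uu}(u,v)\nu_1+C_{vv}(u,v)\nu_2\}\\&-\tfrac12\sigma_K^2\sum_{l=1}^2q_l\,f_l'\{F_l^{-1}(u_l)\}\,b_l^2+o(h^2)\end{aligned}\tag{2}$$
*and*
$$\begin{aligned}\operatorname{Var}\{\hat C(u,v)\}={}&n^{-1}\operatorname{Var}\{I(U\le u,V\le v)-C_1I(U\le u)-C_2I(V\le v)\}\\&-hn^{-1}\sum_{l=1}^2\Big\{m_l\int r\,dG_l^2(r)+q_l^2(\mu_l-2\mu_l^*)\Big\}+o(hn^{-1}).\end{aligned}\tag{3}$$

These are formulas (2) and (3) of Chen & Huang (2007), in whose notation $\nu_l$, $\mu_l$ and $\mu_l^*$ are $\nu(u_l,h)$, $\mu_l(u_l,h,b_l/h)$ and $\mu_l^*(u_l,h,b_l/h)$. Since the errors are uniform, the expansions cover points approaching the boundary and may be integrated over the square.

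If $(u,v)\in[h,1-h]^2$ and $b_l=o(h)$, then $T_l=0$, and both $\mu_l$ and $\mu_l^*$ tend to $b_K=\int r\,dG^2(r)>0$. The second line of (3) becomes
$$-hn^{-1}b_K\{C_1(1-C_1)+C_2(1-C_2)\}+o(hn^{-1}),$$
which is the variance reduction found by those authors.

## 4. THE RANGE OF BANDWIDTHS

The original statement assumes $h=O(n^{-1/3})$ and gives no lower bound on $h$. Its proof treats $n^{-1/3}$ as the exact order: in the bias calculation, a term that is $o\{(nh)^{-1}\}$ is absorbed into $o(h^2)$. Condition A1 includes that case and allows smaller bandwidths. For every sequence $h=O(n^{-1/3})$ that A1 excludes, the original statement is false.

**PROPOSITION 2.** *Let $K$ be as in A1, let both marginals be standard normal, and let*
$$C(u,v)=uv+\frac{\sin(3\pi u)\sin(\pi v)}{3\pi^2},\qquad b_1=b_2=hn^{-4}.$$
*Along any subsequence on which $nh^2$ is bounded, $E\{\hat C(\frac12,\frac12)\}$ exceeds the sum of the explicit terms in (2) by at least $\{1+o(1)\}/(6n)$. Hence (2) fails.*

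The copula has density $1+\cos(3\pi u)\cos(\pi v)$. With a continuous $K$, the example meets all the conditions printed in Chen & Huang (2007). Thus Proposition 1 covers exactly those sequences $h=O(n^{-1/3})$ for which their statement is true.

## APPENDIX

*Proof of Proposition 1.* We first rewrite the estimator in the form (7). Lemma 1 controls the dependence of the summand on the marginals, and Lemma 2 replaces the estimated marginals by the true ones. We then compute the moments of a single summand.

Assume $h\le1/2$. All $O$ and $o$ terms are uniform in $(u,v)$. The letter $c$ denotes constants depending only on the model, the kernel and the bounds in A1. We write $\|\cdot\|$ for the supremum norm, maximized over components for a pair of functions, and $\|\cdot\|_2$ for the $L^2$ norm. Put $Pg=Eg(X_0)$, with $g$ held fixed. For a continuous distribution function $H$ and $0<s<1$, let $H^{-1}(s)=\max\{x:H(x)\le s\}$.

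**The kernel and the marginals.** The interval $[(u-1)/h,u/h]$ contains $[0,1]$ or $[-1,0]$. Since $a_0a_2-a_1^2$ is the integral of $\frac12(r-t)^2K(r)K(t)$ over the square of that interval, it is bounded away from zero. Hence $K_{u,h}$ is uniformly bounded.

Let $\kappa_l$ be the signed measure on $[0,1]$ with density $h^{-1}K_{u_l,h}\{(u_l-s)/h\}$. This density is at most $c/h$ in absolute value and vanishes for $|s-u_l|>h$. By the definition of $K_{u,h}$, the measure $\kappa_l$ has mass $1$, mean $u_l$ and second central moment $h^2\nu_l$. For $a\in[0,1]$,
$$\phi_l(a):=G_l\{(u_l-a)/h\}=T_l+\int I(a\le s)\,\kappa_l(ds).\tag{4}$$

Being Lipschitz and integrable, $f_l$ is bounded and vanishes at $\pm\infty$. Fix $c_0$ with $h+b_l\|f_l\|\le c_0h$ for both $l$. The function $F_l$ maps the compact space $[-\infty,\infty]$ continuously onto $[0,1]$, and $f_l$ and $f_l'$ vanish on its intervals of constancy. Hence $f_l\circ F_l^{-1}$ and $\gamma_l=f_l'\circ F_l^{-1}$ are uniformly continuous on $[0,1]$, and $f_l'=\gamma_l\circ F_l$. Taylor's formula gives, uniformly in $x$,
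$$\beta_l(x):=\int F_l(x-b_lw)\,dG(w)-F_l(x)=\tfrac12\sigma_K^2b_l^2\gamma_l\{F_l(x)\}+O(h^3).\tag{5}$$

**An exact identity.** Define
$$p_1(s)=T_2+\int C_u(s,t)\,\kappa_2(dt),\qquad p_2(t)=T_1+\int C_v(s,t)\,\kappa_1(ds),$$
$$\chi_l(a)=\int\{I(a\le s)-s\}\,p_l(s)\,\kappa_l(ds).$$
For a pair $H=(H_1,H_2)$ of continuous distribution functions, put
$$g_H(x)=\phi_1\{H_1(x_1)\}\phi_2\{H_2(x_2)\}-B-\sum_{l=1}^2\int\chi_l\{H_l(x_l+b_lw)\}\,dG(w).\tag{6}$$
These functions are uniformly bounded. Write $F=(F_1,F_2)$ and $\hat F=(\hat F_1,\hat F_2)$.

If $i$ is uniform on $\{1,\dots,n\}$ and $w$ is drawn independently from $G$, then, given the sample, $X_{il}+b_lw$ has the continuous distribution function $\hat F_l$. Therefore
$$n^{-1}\sum_{i=1}^n\int\chi_l\{\hat F_l(X_{il}+b_lw)\}\,dG(w)=\int\chi_l(\hat F_l)\,d\hat F_l=\int_0^1\chi_l(a)\,da=0,$$
and so
$$\hat C(u,v)=n^{-1}\sum_{i=1}^ng_{\hat F}(X_i).\tag{7}$$

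The mean of $g_H$ is explicit. Let $s'=F_1\{H_1^{-1}(s)\}$ and $t'=F_2\{H_2^{-1}(t)\}$. By (4), the first two terms of (6) have mean
$$\iint\{C(s',t')+T_2(s'-s)+T_1(t'-t)\}\,\kappa_1(ds)\kappa_2(dt).$$
The integral with $l=1$ has mean $\int p_1(s)[s'-s+\beta_1\{H_1^{-1}(s)\}]\,\kappa_1(ds)$, and similarly for $l=2$. Subtracting,
$$\begin{aligned}Pg_H={}&\iint\{C(s',t')-C_u(s,t)(s'-s)-C_v(s,t)(t'-t)\}\,\kappa_1(ds)\kappa_2(dt)\\&-\sum_{l=1}^2\int p_l(s)\,\beta_l\{H_l^{-1}(s)\}\,\kappa_l(ds).\end{aligned}\tag{8}$$

**LEMMA 1.** *Let $H$ and $\tilde H$ be pairs of continuous distribution functions with $\|H-F\|\le d$ and $\|\tilde H-F\|\le d$.*

*(i) With $J_d(x)=\sum_lI\{|F_l(x_l)-u_l|\le c_0h+d\}$,*
$$|g_H(x)-g_{\tilde H}(x)|\le ch^{-1}\|H-\tilde H\|\,J_d(x).$$
*Consequently $P|g_H-g_{\tilde H}|^k\le c(\|H-\tilde H\|/h)^k(h+d)$ for $k=1,2$.*

*(ii) For each $\varepsilon>0$ there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $\varepsilon$ and $F$, such that*
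$$|Pg_H-Pg_F|\le c\{d^2+h^3+hd\,\omega(h+d)+\varepsilon h^2d^{1/3}\}.$$

*Proof of Lemma 1.* The functions $\phi_l$ and $\chi_l$ are bounded, have Lipschitz constant $c/h$, and are constant on each side of $[u_l-h,u_l+h]$. Their values at $H_l(y)$ and $\tilde H_l(y)$ can thus differ only if $|F_l(y)-u_l|\le h+d$. Taking $y=x_l+b_lw$ with $|w|\le1$ proves (i).

For (ii), note that $|s'-s|\le d$ and $|t'-t|\le d$. The first integrand in (8) is therefore $C(s,t)+O(d^2)$, and it equals $C(s,t)$ when $H=F$. By (5) and symmetry, it remains to show that
$$\int_{[u-h,u+h]\cap[0,1]}|\gamma_1(s')-\gamma_1(s)|\,ds\le2d\,\omega(h+d)+4\varepsilon hd^{1/3}.\tag{9}$$

We use a standard interpolation argument. Suppose that $|f_1''|\le m$ on $[x,y]$, and let $\delta=|f_1'(y)-f_1'(x)|$. Then $y-x\ge\delta/m$, and $|f_1'|\ge\delta/2$ at one endpoint. So $|f_1'|\ge\delta/4$ on a subinterval of length $\delta/(4m)$. As $f_1\ge0$, it follows that
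$$F_1(y)-F_1(x)\ge\delta^3/(128m^2).$$

Choose $m>0$ with $128m^2=\varepsilon^3$, and $A$ with $|f_1''(x)|\le m$ for $|x|\ge A$. Let $\Lambda$ be the image under $F_1$ of the finite measure $|f_1''(x)|I(|x|\le A)\,dx$. It has no atoms, because $f_1''=0$ inside every interval on which $F_1$ is constant. Splitting the interval between $F_1^{-1}(s)$ and $H_1^{-1}(s)$ at $\pm A$ gives
$$|\gamma_1(s')-\gamma_1(s)|\le\Lambda([s-d,s+d])+2\varepsilon d^{1/3}.$$
Fubini's theorem now yields (9), with $\omega(z)=\sup_a\Lambda([a-z,a+z])$. We take the larger of the functions $\omega$ for the two marginals. ∎

**LEMMA 2.** *Under A1–A3,*
$$E\{\hat C(u,v)\}=Pg_F+o(h^2),\qquad \operatorname{Var}\{\hat C(u,v)\}=n^{-1}\operatorname{Var}\{g_F(X_0)\}+o(h/n).$$

*Proof of Lemma 2.* Let $F_{nl}$ be the marginal empirical distribution functions, and set
$$D=\max_l(\|F_{nl}-F_l\|+\|\beta_l\|)+2/n.$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(n^{1/2}\|F_{nl}-F_l\|>z)\le2e^{-2z^2}$ for $z>0$ (Massart 1990). Together with (5), it gives $ED^k=O(n^{-k/2})$ for every $k>0$.

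Form $H^i$ from $\hat F$ by replacing the $i$th summand of each $\hat F_l$ by $F_l$. Form $H^{12}$ by replacing the first two summands in this way. Each replacement moves the pair by at most $1/n$. Since $\hat F_l$ is a smoothing of $F_{nl}$, all these pairs, and $\hat F$ itself, lie within $D$ of $F$. Put
$$\zeta_i=(g_{H^i}-g_F)(X_i)-P(g_{H^i}-g_F).$$
By (7), $\hat C(u,v)=L+Z+R$, where
$$L=n^{-1}\sum_ig_F(X_i),\qquad Z=n^{-1}\sum_i\zeta_i,$$
$$R=n^{-1}\sum_i(g_{\hat F}-g_{H^i})(X_i)+n^{-1}\sum_iP(g_{H^i}-g_F).$$

We bound $R$ first. The proportion of the values $F_l(X_{il})$ in any interval is at most its length plus $2D$. Hence $n^{-1}\sum_iJ_D(X_i)\le c(h+D)$, and Lemma 1 gives
$$|R|\le c\Big\{\frac{h+D}{nh}+D^2+h^3+hD\,\omega(h+D)+\varepsilon h^2D^{1/3}\Big\}.$$
The first three terms have $L^2$ norm $O(n^{-1})=o(hn^{-1/2})$. The fourth has norm $o(hn^{-1/2})$, by the Cauchy–Schwarz inequality and bounded convergence. The last has norm at most $c\varepsilon h^2n^{-1/6}\le c\varepsilon hn^{-1/2}$. Since $\varepsilon$ is arbitrary,
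$$\|R\|_2=o(hn^{-1/2}).\tag{10}$$

Next, $H^i$ does not involve $X_i$, so $\zeta_i$ has mean zero given the other observations. Thus $EZ=0$, and $\zeta_i$ is uncorrelated with $g_F(X_j)$ for $j\ne i$. By Lemma 1(i),
$$|\operatorname{Cov}(L,Z)|\le cn^{-1}E|\zeta_1|\le\frac{cE\{D(h+D)\}}{nh}=O(n^{-3/2})=o(h/n).\tag{11}$$
The same lemma gives $E\zeta_1^2\le ch^{-2}E\{D^2(h+D)\}=O\{(nh)^{-1}\}$.

For $i=1,2$, define $\tilde\zeta_i$ like $\zeta_i$, but with $H^{12}$ in place of $H^i$. The variable $\tilde\zeta_1$ does not involve $X_2$, while $\zeta_2$ and $\tilde\zeta_2$ have mean zero given all observations except $X_2$. Therefore $E\tilde\zeta_1\zeta_2=E\tilde\zeta_1\tilde\zeta_2=0$, and likewise $E\zeta_1\tilde\zeta_2=0$. It follows that
$$E\zeta_1\zeta_2=E(\zeta_1-\tilde\zeta_1)(\zeta_2-\tilde\zeta_2)\le E(\zeta_1-\tilde\zeta_1)^2\le\frac{cE(h+D)}{(nh)^2}.$$
Consequently
$$EZ^2=O(n^{-2}h^{-1})=o(h/n).\tag{12}$$
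In particular, $L+Z$ has standard deviation $O(n^{-1/2})$. The lemma follows from (10)–(12) and $hn^{-1/2}=o(h^2)$. ∎

**The bias.** By A3 and the moments of $\kappa_l$,
$$\iint C\,d\kappa_1d\kappa_2=C(u,v)+\tfrac12h^2\{C_{uu}(u,v)\nu_1+C_{vv}(u,v)\nu_2\}+o(h^2),\tag{13}$$
$$p_l=q_l+O(h)\ \text{ on the support of }\kappa_l,\qquad\int p_l\,d\kappa_l=q_l+o(h).\tag{14}$$
Take $H=F$ in (8), and apply (5), (13), (14) and the uniform continuity of $\gamma_l$. With Lemma 2, this proves (2).

**The variance.** Let $S_l=[u_l-c_0h,u_l+c_0h]$. By (14), the quantity $\int I(a\le s)\{p_l(s)-q_l\}\,\kappa_l(ds)$ is $O(h)$ for all $a$, and $o(h)$ when $|a-u_l|>h$. At $a=F_l(X_{0l}+b_lw)$, the latter case applies unless $F_l(X_{0l})\in S_l$, an event of probability $O(h)$.

We may therefore replace $p_l$ by $q_l$ in (6). Up to an additive constant and a bounded error with $L^1$ norm $o(h)$, the variable $g_F(X_0)$ equals
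$$Y=\phi_1(U)\phi_2(V)-q_1\psi_1(U)-q_2\psi_2(V),$$
where
$$\psi_l(a)=\iint I\{a\le\tau_l(s,w)\}\,\kappa_l(ds)\,dG(w),\qquad\tau_l(s,w)=F_l\{F_l^{-1}(s)-b_lw\}.$$
Thus $\operatorname{Var}\{g_F(X_0)\}=\operatorname{Var}(Y)+o(h)$. The uniform continuity of $f_l\circ F_l^{-1}$ gives
$$\tau_l(u_l-hr,w)=u_l-h(r+\lambda_lw)+o(h),\tag{15}$$
uniformly over $|r|,|w|\le1$ with $0<u_l-hr<1$.

Outside $S_l$, the functions $\phi_l$ and $\psi_l$ agree with the step functions $T_l+I(\cdot\le u_l)$ and $I(\cdot\le u_l)$. Replacing all four functions by their step versions turns $Y$ into
$$Y_0=T_1T_2+I(U\le u,V\le v)-C_1I(U\le u)-C_2I(V\le v).$$
Let $Y_1$ result from replacing only $\phi_2,\psi_2$, and $Y_2$ from replacing only $\phi_1,\psi_1$. If $V\notin S_2$, then $Y=Y_1$ and $Y_2=Y_0$, and symmetrically if $U\notin S_1$. Since the copula density is bounded,
$$E(Y^k-Y_0^k)=E(Y_1^k-Y_0^k)+E(Y_2^k-Y_0^k)+O(h^2),\qquad k=1,2.\tag{16}$$

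It suffices to treat $Y_1$. For a product $\theta$ of the functions $\phi_1$ and $\psi_1$, let $[\theta]$ be the integral over $[0,1]$ of $\theta$ minus its step version. From (4), (15) and $\int_0^1I(a\le s)I(a\le t)\,da=\min(s,t)$, we obtain
$$[\phi_1]=0,\quad[\psi_1]=o(h),\quad[\phi_1\psi_1]=-h\mu_1^*+o(h),\quad[\psi_1^2]=-h\mu_1+o(h).$$
Also $\phi_1^2(a)=T_1^2+\int I(a\le u-hr)\,dG_1^2(r)$, so $[\phi_1^2]=-h\int r\,dG_1^2(r)$.

With $N=I(V\le v)$,
$$Y_1=\phi_1(U)(N+T_2)-q_1\psi_1(U)-q_2N.$$
This agrees with $Y_0$ unless $U\in S_1$, and for $U\in S_1$ we have $E(N\mid U)=C_1+O(h)$. At a cost of $O(h^2)$ in $E(Y_1^k-Y_0^k)$, we may therefore treat $N$ as a Bernoulli variable with mean $C_1$, independent of $U$. Then $N+T_2$ has mean $q_1$ and second moment $m_1$. The terms linear in $\phi_1$ or $\psi_1$ contribute $o(h)$. Hence $E(Y_1-Y_0)=o(h)$ and
$$\begin{aligned}E(Y_1^2-Y_0^2)&=m_1[\phi_1^2]-2q_1^2[\phi_1\psi_1]+q_1^2[\psi_1^2]+o(h)\\&=-h\Big\{m_1\int r\,dG_1^2(r)+q_1^2(\mu_1-2\mu_1^*)\Big\}+o(h).\end{aligned}$$
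The same holds for $Y_2$ with the index $2$. Substituting in (16) and applying Lemma 2 gives (3), and completes the proof of Proposition 1. ∎

*Proof of Proposition 2.* At $u=v=1/2$ we have $T_l=0$, and $\kappa_1=\kappa_2=\kappa$ is a probability measure symmetric about $1/2$. Outside an event of probability $O(n^{-2})$, no two observations are within $b_l$ of each other in either coordinate. In that case $\hat F_l(X_{il})=(R_{il}-\frac12)/n$, where $R_{il}$ is the rank of $X_{il}$.

Put $j(s)=\lfloor ns+\frac12\rfloor$. Let $\xi_j$ and $\eta_j$ be the $j$th order statistics of $\{F_1(X_{i1})\}_{i=2}^n$ and $\{F_2(X_{i2})\}_{i=2}^n$. Almost surely, $R_{11}\le j$ exactly when $F_1(X_{11})\le\xi_j$, and similarly in the second coordinate. Hence, by (4),
$$E\{\hat C(\tfrac12,\tfrac12)\}=\iint EC(\xi_{j(s)},\eta_{j(t)})\,\kappa(ds)\kappa(dt)+O(n^{-2}).$$

Both $\xi_j$ and $\eta_j$ have the Beta$(j,n-j)$ distribution. For the relevant $j$, this has mean $j/n$, variance $\{1+o(1)\}/(4n)$ and third absolute central moment $O(n^{-3/2})$. At $(\frac12,\frac12)$ we have $C_{uu}=3$, $C_{vv}=1/3$ and $C_{uv}=1$. Taylor's formula and the Cauchy–Schwarz inequality give, uniformly on the support of $\kappa\times\kappa$,
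$$EC(\xi_{j(s)},\eta_{j(t)})\ge C\{j(s)/n,\,j(t)/n\}+\frac{\frac32+\frac16-1+o(1)}{4n}.$$

The rounding error $j(s)/n-s$ is $O(n^{-1})$ and is odd about $1/2$ almost everywhere, so its $\kappa$-integral is zero. The first term on the right therefore integrates to $\iint C\,d\kappa\,d\kappa+o(n^{-1})$. Finally, (13) needs only $h\to0$, the first-stage terms in (2) vanish because $f_l'(0)=0$, and $o(h^2)=o(n^{-1})$. This proves the claim. ∎
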